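# Noiseless learning in convex classes and the largest box

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, how well an unknown member of an arbitrary convex class of functions can be recovered from its values at $n$ points drawn from an unknown distribution. The optimal mean square error is $1/n$ times the squared radius of the largest box in a suitable coordinate projection of the class. The sides of the box may have different lengths, and this is essential: neither the fat shattering dimension nor the Rademacher averages of the class determine the optimal error. The result covers every $L_q$ norm and every confidence level. Its main ingredient is a version of the Haussler–Littlestone–Warmuth theorem which treats all scales at once.

---

Let $\mathcal F$ be a class of real functions on a set $\Omega$. An unknown $f\in\mathcal F$ is observed, without noise, at $n$ points drawn independently from an unknown probability measure $\mu$. From these data we must produce a function $g$ which is close to $f$ in $L_q(\mu)$. How small can the error be made, uniformly in $f$ and $\mu$?

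Mendelson [16] studied this question for unit balls of function spaces with bounded evaluation functionals. Developing an idea of Gurvits [8], he bounded the fat shattering dimension by means of type. He deduced from [3] that in a Hilbert space with a reproducing kernel, $O(\varepsilon^{-5}\ln^2(1/\varepsilon)+\varepsilon^{-2}\ln(1/\delta))$ points suffice for squared error $\varepsilon$ with confidence $1-\delta$.

For Boolean classes the question has a complete answer: apart from trivial cases, the optimal expected error is of order $VC(\mathcal F)/n$ [11]. For real valued classes, the combinatorial results known to us treat one scale at a time.

- The method of [11] was adapted to the fat shattering dimension in [6], with high probability bounds in [1].
- Noiseless learnability of general classes was characterized in [5], through the probability that the error exceeds a fixed threshold.
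- The entropy estimates of [18], [19] and the estimates for linear functionals in [17] are expressed through the fat shattering dimension.

The general bound in terms of Rademacher averages [21] carries logarithmic factors.

One-scale information leaves a gap. If $\varepsilon_k$ is the largest margin with which $k$ points are shattered, the natural lower and upper bounds for the squared error are $n^{-1}\max_{k\le n}k\varepsilon_k^2$ and $n^{-1}\sum_{k\le n}\varepsilon_k^2$. They differ by a factor $\ln n$ already for a Hilbert ball, and either can be the truth.

We allow each shattered point its own margin. Let $B_q(\mathcal F,n)$ be the supremum of $\sum_i a_i^q$ over all sets of at most $n$ points which are shattered with margins $(a_i)$ by functions that agree at one further point. Our main result, Theorem 2.2, says that **for every convex class and every $1\le q<\infty$,**
$$\frac{B_q(\mathcal F,n)}{8n}\ \le\ \inf_g\ \sup_{\mu,f}\ \mathbb E\|g-f\|_{L_q(\mu)}^q\ \le\ C^q\,\frac{B_q(\mathcal F,n)}{n},$$
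where $C$ is an absolute constant. It also gives matching bounds at every confidence level. No growth or regularity condition is imposed, and the upper bounds do not need convexity.

Two earlier results are similar in spirit. Donoho, Liu and MacGibbon [7] showed that the hardest rectangular subproblem determines the risk in the Gaussian sequence model, for orthosymmetric quadratically convex sets. In online learning, a sum of gaps along the branches of a tree determines the cumulative loss [5].

Section 1 contains the combinatorial theorem. Section 2 derives the learning bounds and applies them to Banach spaces. It also shows that, for each individual reproducing kernel, some procedure which is linear in the observed values is optimal up to an absolute constant. Section 3 compares our approach with a softer one based on Rademacher averages, and shows that these averages cannot give a characterization.

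We close the introduction with some notation. Put $[n]=\{1,\dots,n\}$. For $v\in\mathbb R^n$, the vector $v_{-i}$ is $v$ with its $i$-th coordinate removed, and $P_\sigma$ is the projection onto the coordinates in $\sigma\subset[n]$. Shannon entropy $H$ and mutual information $I$ are measured in bits. The unit ball of a Banach space $E$ is $B(E)$. The space has type $p$ if
$$\mathbb E\Big\|\sum\varepsilon_ix_i\Big\|\le T_p(E)\Big(\sum\|x_i\|^p\Big)^{1/p}$$
for independent random signs $\varepsilon_i$, and $p'=p/(p-1)$.

To avoid questions of measurability, $\mu$ ranges over countably supported measures. Remark 1 extends the main theorem to Borel measures.

## 1 Shattering at several scales and Prediction

**Definition 1.1** *A set $V\subset\mathbb R^n$ shatters $\sigma\subset[n]$ with margins $a_i\ge0$ if there is $s\in\mathbb R^\sigma$ with the following property. For every $A\subset\sigma$, some $v\in V$ satisfies $v_i\ge s_i+a_i$ on $A$ and $v_i\le s_i-a_i$ on $\sigma\setminus A$. Let $\beta_q(V)$ be the supremum of $\sum_{i\in\sigma}a_i^q$ over all such $\sigma$ and $(a_i)$.*

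For convex $V$, shattering means that
$$P_\sigma V\supset\prod_{i\in\sigma}[s_i-a_i,\ s_i+a_i].\tag{1.1}$$
Indeed, if $x$ is in the box and $\lambda\in\mathbb R^\sigma$, the vector $v$ associated with $A=\{i:\lambda_i>0\}$ satisfies $\langle\lambda,P_\sigma v\rangle\ge\langle\lambda,x\rangle$. So $x$ cannot be separated from the convex hull of these finitely many projected vectors.

**Theorem 1.2** *Let $1\le q<\infty$ and let $V\subset\mathbb R^n$ be any nonempty set. There are functions $g_i:\mathbb R^{n-1}\to\mathbb R$ such that for every $v\in V$,*
$$\sum_{i=1}^n|v_i-g_i(v_{-i})|^q\le 2^{23q}\,\beta_q(V).$$

For $V\subset\{0,1\}^n$ this is, up to the constant, the theorem of Haussler, Littlestone and Warmuth [11]. The difficulty in general is that sets shattered at different scales need not be shattered jointly. Moreover, the scale at which a coordinate is hard to predict varies with $v$.

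The proof needs two lemmas. The first is a weighted entropic form of the Sauer–Shelah lemma. It uses the classical shifting method, applied to measures; compare [10] and [4]. Recall that a family of sets shatters $S$ if its intersections with $S$ give all the subsets of $S$.

**Lemma 1.3** *Let $J$ be a finite set with weights $w_i>0$. Put $w(S)=\sum_{i\in S}w_i$ and $J_s=\{i:w_i\ge s\}$. Let $Z$ be a random subset of $J$, and suppose that $w(S)\le b$ for every $S$ shattered by the family of possible values of $Z$. Then, for every $\kappa>0$,*
$$\int_0^\infty H(Z\cap J_s\mid Z\setminus J_s)\,ds\le\kappa b+2^{1-\kappa}w(J).$$

**Proof:** Let $J=[k]$ with $w_1\ge\dots\ge w_k$, and identify sets with points of $\{0,1\}^k$. Let $\pi_0$ be the law of $Z$. Define $\pi_j$ from $\pi_{j-1}$ as follows. For each pair of points which differ only in coordinate $j$, give the larger of their two masses to the point with $x_j=0$, and the smaller to the other. This preserves the entropy, and also the joint law of the coordinates other than $j$.

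We claim that if $\pi_j(x)>0$, then every pattern on $\{i\le j:x_i=1\}$ is realized by some $z$ in the support of $\pi_0$ with $z_{>j}=x_{>j}$. This follows by induction on $j$. If $x_j=1$, both points of the pair containing $x$ have positive $\pi_{j-1}$-mass, and if $x_j=0$, at least one does. Consequently, a random set $S$ with law $\pi_k$ is always shattered, and $\mathbb Ew(S)\le b$.

Under $\pi_j$, the first $j$ coordinates have the law of $S_{\le j}$ and the others have the law of $Z_{>j}$. Hence $H(Z)=H(\pi_j)\le H(S_{\le j})+H(Z_{>j})$, and so
$$H(Z_{\le j}\mid Z_{>j})\le\sum_{i\le j}h(p_i).$$
Here $p_i=Pr\{i\in S\}$ and $h$ is the binary entropy. Each $J_s$ is an initial segment, so the integral is at most $\sum_iw_ih(p_i)$. Finally,
$$h(p)\le\kappa p+\log_2(1+2^{-\kappa})\le\kappa p+2^{1-\kappa}.$$
■

The direction of the conditioning matters: the heavy coordinates must remain uncertain when the light ones are known. The next lemma produces this situation by a random walk which makes its small moves before its large ones.

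Given a random vector $Y$, let $Y_i'$ be a conditionally independent copy of $Y_i$ given $Y_{-i}$.

**Lemma 1.4** *If $Y$ is a random vector with finite range $V\subset\mathbb R^n$, then*
$$\sum_{i=1}^n\mathbb E|Y_i-Y_i'|^q\le2^{21q}\beta_q(V)+\frac14\,\mathbb E\|Y\|_q^q.$$

**Proof:** Put $\beta=\beta_q(V)$ and $M=\mathbb E\|Y\|_q^q$.

The *level* of a number $u>0$ is the integer $l$ with $2^l\le u<2^{l+1}$. Call an ordered pair $(u,v)$ a *drop of level $l$* if $u>0$ has level $l$ and $v\le\frac{15}{16}u$. Define
$$d_l=\sum_iPr\{(Y_i,Y_i')\text{ is a drop of level }l\},\qquad W(Y)=\sum_l2^{ql}d_l.$$
Suppose that $u\ne0$ and $|u|\ge|v|$. Then either $|u-v|\le|u|/16$, or one of $(u,v)$ and $(-u,-v)$ is a drop of some level $l$, in which case $|u-v|\le4\cdot2^l$. Since $(Y_i,Y_i')$ is exchangeable,
$$\sum_i\mathbb E|Y_i-Y_i'|^q\le\frac M8+2\cdot4^q\big(W(Y)+W(-Y)\big).\tag{1.2}$$
Put $\tau=2^{-8}$. We shall prove that for every $\kappa>0$,
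$$\tau W(Y)\le\kappa\,32^q\beta+2^{1-\kappa}M.\tag{1.3}$$

*Step 1: the walk.* Start at $Y$. Go through the finitely many levels that occur in $V$ in increasing order, and at each level $l$ visit the coordinates $i=1,\dots,n$ in turn.

At each visit, toss a fresh coin $\xi_{l,i}$ which equals $1$ with probability $\tau$. If $\xi_{l,i}=0$, do nothing. If $\xi_{l,i}=1$, let $x$ be the current vector and draw a proposal $u$ from the law of $Y_i$ given $Y_{-i}=x_{-i}$. Replace $x_i$ by $u$ in two cases only:

- if $(x_i,u)$ is a drop of level $l$, which we call a *descent*;
- if $(u,x_i)$ is a drop of level $l$, which we call an *ascent*.

The acceptance rule is symmetric, so after every visit the current vector has the law of $Y$. In particular it lies in $V$. Also, the expected numbers of descents and of ascents at level $l$ are both $\tau d_l$.

After a change at level $l'$, a coordinate is smaller than $2^{l'+1}$, so it cannot descend at a later level. Thus a descent is always the first change of its coordinate. It takes place at the level of the initial value $Y_i$.

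Let $J=\{i:Y_i>0\}$, and put $w_i=2^{ql}$ if $Y_i$ has level $l$. Let $N$ be the set of coordinates which ascend at least once. Let $D\subset J$ be the set of those which descend and never ascend.

Give each change at level $l$ the weight $2^{ql}$. If a descending coordinate belongs to $N$, it ascends at a strictly higher level, hence with at least twice the weight. Therefore
$$\mathbb Ew(D)\ge\tau W(Y)-\tfrac12\tau W(Y).$$
When the walk is over, choose a uniformly random subset $\sigma$ of $[n]\setminus N$, and put $Z=D\cap\sigma$. Then
$$\mathbb Ew(Z)\ge\tfrac14\tau W(Y).\tag{1.4}$$

*Step 2: an upper bound on the entropy.* Condition on $Y$ and $\sigma$. The final vector $x\in V$ of the walk satisfies $x_i=Y_i$ on $\sigma\setminus Z$ and $x_i\le\frac{15}{16}Y_i$ on $Z$. Hence, if the possible values of $Z$ shatter a set $S$, then $V$ shatters $S$ with margins $Y_i/32$. It follows that $w(S)\le32^q\beta$. Applying Lemma 1.3 and averaging gives
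$$\int_0^\infty H(Z\cap J_s\mid Z\setminus J_s,\,Y,\,\sigma)\,ds\le\kappa\,32^q\beta+2^{1-\kappa}M.\tag{1.5}$$

*Step 3: a lower bound on the entropy.* Fix $s>0$, call a level $l$ *high* if $2^{ql}\ge s$, and put $Z_s=Z\cap J_s$. Let $T$ be the record of the entire walk, including $Y$, the coins and the proposals. Let $G$ be the part of this record which precedes the high levels.

The set $Z\setminus J_s$ consists of the elements of $\sigma$ that descended before the high levels, so it is a function of $(G,\sigma)$. Thus the integrand in (1.5) is at least $H(Z_s\mid G,\sigma)$. Since $Z_s$ is a function of $(T,\sigma)$, the chain rule gives
$$H(Z_s\mid G,\sigma)=I(T;Z_s,\sigma\mid G)-I(T;\sigma\mid G).\tag{1.6}$$

To bound the first term, let $U$ be the set of $i\in J_s$ whose coin at the level of $Y_i$ equals $1$. Given $G$, the set $U$ contains each element of $J_s$ independently with probability $\tau$. Moreover, $Z_s\subset U$. Conditioning further on $Z_s=z$ therefore confines $U$ to an event of probability $\tau^{|z|}$. The relative entropy of the new law of $U$ with respect to the old one is then at least $|z|\log_2(1/\tau)=8|z|$. Hence
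$$I(T;Z_s,\sigma\mid G)\ge I(U;Z_s\mid G)\ge8\,\mathbb E|Z_s|.$$

To bound the second term, let $N_0\subset N$ be the set of coordinates which ascended before the high levels. This set is determined by $G$, and $\sigma$ avoids it. Thus $H(\sigma\mid G)\le n-\mathbb E|N_0|$, while $H(\sigma\mid T)=n-\mathbb E|N|$. It follows that
$$I(T;\sigma\mid G)\le\mathbb E|N\setminus N_0|\le\tau\sum_{l\text{ high}}d_l.$$

Insert these two bounds in (1.6) and integrate over $s$. By (1.4), the left side of (1.5) is at least
$$8\,\mathbb Ew(Z)-\tau W(Y)\ge\tau W(Y).$$
This proves (1.3).

The same estimate holds for $-Y$. Taking $\kappa=2q+14$, we see that the right side of (1.2) is at most
$$\frac M8+2^{2q+10}\big((2q+14)32^q\beta+2^{-2q-13}M\big)\le\frac M4+2^{21q}\beta.$$
■

It remains to remove the term $\mathbb E\|Y\|_q^q$. To do so we center $Y$ at the best prediction that can be made from half of its coordinates. Using one predictor to localize the errors of another is familiar from Boolean learning [20], [9].

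**Proof of Theorem 1.2:** We may assume that $\beta_q(V)<\infty$. Then $V$ is bounded, and the values of the $g_i$ may be confined to a compact interval. By Tychonoff's theorem it suffices to treat finite $V$.

Let
$$\rho(V)=\min_{g}\max_{v\in V}\sum_i|v_i-g_i(v_{-i})|^q.$$
Coordinate projections do not increase $\beta_q$. So we may replace $V$ by a projection for which $\rho$ is largest, and assume that $\rho(P_\sigma V)\le\rho(V)=:\rho$ for all $\sigma$.

By the minimax theorem, there is a random $Y\in V$ for which every choice of $(g_i)$ has expected loss at least $\rho$. Choosing $g_i=\mathbb E(Y_i\mid Y_{-i})$ and using Jensen's inequality, we get
$$\sum_i\mathbb E|Y_i-Y_i'|^q\ge\rho.\tag{1.7}$$

For every $\sigma$, fix optimal predictors $(g_i^\sigma)_{i\in\sigma}$ for $P_\sigma V$. Let $R$ be a uniformly random subset of $[n]$, independent of $Y$. For $i\notin R$ put $h_i=g_i^{R\cup\{i\}}(P_RY)$. The substitution $\sigma=R\cup\{i\}$ gives
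$$\mathbb E\sum_{i\notin R}|Y_i-h_i|^q=2^{-n}\sum_\sigma\mathbb E\sum_{i\in\sigma}\big|Y_i-g_i^\sigma(P_{\sigma\setminus\{i\}}Y)\big|^q\le\rho.\tag{1.8}$$

Condition on $R$ and $P_RY$, and apply Lemma 1.4 to the vector $(Y_i-h_i)_{i\notin R}$. Its range is contained in a translate of a coordinate projection of $V$. Resampling its $i$-th coordinate is the same as resampling $Y_i$ given $Y_{-i}$. Averaging, and using (1.7) and (1.8), we obtain
$$\frac\rho2\le\mathbb E\sum_{i\notin R}|Y_i-Y_i'|^q\le2^{21q}\beta_q(V)+\frac\rho4.$$
Hence $\rho\le2^{23q}\beta_q(V)$. ■

## 2 Convex classes and Learning Procedures

A *learning procedure* assigns a function $g:\Omega\to\mathbb R$ to each labeled sample of size $n$. We do not require that $g\in\mathcal F$.

**Definition 2.1** *Let $R_q(\mathcal F,n)$ be the infimum, over all procedures, of $\sup_{\mu,f}\mathbb E\|g-f\|^q_{L_q(\mu)}$. Let $R_q(\mathcal F,n,\delta)$ be the infimum of those $\varepsilon$ for which some procedure satisfies*
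$$Pr\{\|g-f\|^q_{L_q(\mu)}>\varepsilon\}\le\delta$$
*for all $\mu$ and all $f\in\mathcal F$. Finally, put*
$$B_q(\mathcal F,n)=\sup\ \beta_q\Big(\big\{(f(\omega_1),\dots,f(\omega_n)):f\in\mathcal F,\ f(\omega_0)=c\big\}\Big),$$
*where the supremum is over $\omega_0,\dots,\omega_n\in\Omega$ and the values $c$ attained at $\omega_0$.*

The point $\omega_0$ accounts for degenerate cases such as a class of constants, which is learned exactly from one observation. It plays no role if all the functions vanish at a common point.

**Theorem 2.2** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a nonempty convex class, $1\le q<\infty$, $n\ge1$ and $0<\delta\le1/8$. Then*
$$\frac{B_q(\mathcal F,n)}{8n}\le R_q(\mathcal F,n)\le C^q\frac{B_q(\mathcal F,n)}n.$$
*Moreover, $\Phi/38\le R_q(\mathcal F,n,\delta)\le C^q\Phi$, where*
$$\Phi=\frac{B_q(\mathcal F,n)}n+B_q(\mathcal F,1)\min\Big\{1,\frac{\ln(1/\delta)}n\Big\}.$$
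*The upper bounds hold for every class, convex or not.*

The passage from Theorem 1.2 to a bound in expectation follows [11]. The use of a forward and a reverse martingale to obtain high probability is due to [1].

**Proof:** *Upper bounds.* Put $b=2^{23q}B_q(\mathcal F,n)$ and $L=2^qB_q(\mathcal F,1)$. We may assume that $b<\infty$. We may also assume that $L>0$, since otherwise one observation determines $f$.

Write the sample as $\omega_0,\dots,\omega_{n-1}$, and let $\omega_n$ be a further independent point. We condition on $\omega_0$ throughout. Let $\mathcal F'$ consist of the members of $\mathcal F$ which agree with $f$ at $\omega_0$.

For every set of at most $n$ points, fix the predictors given by Theorem 1.2 for the restriction of $\mathcal F'$ to that set. Truncate each prediction at a point $\omega$ to the closed interval spanned by the values of $\mathcal F'$ at $\omega$. This increases no error, and makes the $q$-th power of every error at most $L$.

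For $1\le t\le n$ define a function $h_t$ as follows. If $\omega\in\{\omega_1,\dots,\omega_{t-1}\}$, then $h_t(\omega)$ is the observed value. Otherwise it is the prediction at $\omega$ associated with the set $\{\omega_1,\dots,\omega_{t-1},\omega\}$. Put
$$\ell_t=|h_t(\omega_t)-f(\omega_t)|^q/L,\qquad r_t=\|h_t-f\|^q_{L_q(\mu)}/L.$$
Let $\mathcal E_t$ be generated by the unordered sample $\omega_1,\dots,\omega_t$ together with $\omega_{t+1},\dots,\omega_n$. Given $\mathcal E_t$, each of the first $t$ observations is equally likely to be last. So Theorem 1.2 gives
$$\mathbb E(\ell_t\mid\mathcal E_t)\le\frac b{Lt}.\tag{2.1}$$
In particular $\mathbb E\|h_n-f\|^q_{L_q(\mu)}\le b/n$, which is the first upper bound.

For the second, let all sums range over $n/2<t\le n$, and note that $\sum1/t\le1$. The variable $\ell_s$ is $\mathcal E_t$-measurable for $s>t$, and $e^x\le1+2x$ on $[0,1]$. Successive conditioning and (2.1) therefore give
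$$\mathbb E\exp\Big(\sum\ell_t\Big)\le e^{2b/L}.$$
On the other hand, $r_t=\mathbb E(\ell_t\mid\omega_1,\dots,\omega_{t-1})$ and $e^{-x}\le1-x/2$ on $[0,1]$. Thus
$$\mathbb E\exp\Big(\sum(r_t/2-\ell_t)\Big)\le1.$$
By the Cauchy–Schwarz inequality, $\mathbb E\exp(\sum r_t/4)\le e^{b/L}$.

Let $g$ be the average of these $h_t$. By convexity of the loss and Markov's inequality, with probability at least $1-\delta$,
$$\|g-f\|^q_{L_q(\mu)}\le\frac8n\big(b+L\ln(1/\delta)\big).$$
The left side never exceeds $L$, so the second upper bound follows.

*Lower bounds.* Suppose that $\{f\in\mathcal F:f(\omega_0)=c\}$ shatters $\omega_1,\dots,\omega_k$, where $k\le n$, with positive margins $a_i$. The points $\omega_0,\dots,\omega_k$ are then distinct. By (1.1), for each $\varepsilon\in\{\pm1\}^k$ there is $f_\varepsilon\in\mathcal F$ with $f_\varepsilon(\omega_0)=c$ and $f_\varepsilon(\omega_i)=s_i+\varepsilon_ia_i$. Choose $\varepsilon$ uniformly at random. Give each of $\omega_1,\dots,\omega_k$ mass $1/(2n)$, and put the remaining mass at $\omega_0$.

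The point $\omega_i$ is absent from the sample with probability at least $1/2$. In that case the data are independent of $\varepsilon_i$, so any procedure errs there by at least $a_i$ with conditional probability at least $1/2$.

Let $A=\sum a_i^q$, and let $X\le A$ be the sum of $a_i^q$ over the points where the error is at least $a_i$. Then $\mathbb EX\ge A/4$, and hence $Pr\{X>A/16\}\ge1/5$. The loss is at least $X/(2n)$. Therefore
$$R_q(\mathcal F,n)\ge\frac A{8n},\qquad R_q(\mathcal F,n,\delta)\ge\frac A{32n}.$$

Finally, take $k=1$ and give $\omega_1$ the mass
$$\theta=\min\Big\{\frac12,\frac{\ln(1/(4\delta))}{2n}\Big\}\ge\frac16\min\Big\{1,\frac{\ln(1/\delta)}n\Big\}.$$
It is absent with probability at least $e^{-2\theta n}\ge4\delta$. So the loss is at least $\theta a_1^q$ with probability at least $2\delta$. Taking suprema and combining the two bounds gives $R_q(\mathcal F,n,\delta)\ge\Phi/38$. ■

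**Remark 1** *Let $\mathcal F$ be a uniformly bounded convex class of Borel functions on a Borel set $\Omega\subset\mathbb R^d$, with a countable subclass which is dense for pointwise convergence. Then Theorem 2.2 holds for all Borel measures, with Borel procedures.*

To see this, let $V=\{(f(\omega_0),\dots,f(\omega_k)):f\in\mathcal F\}$. Regard the predictors above as bounded functions $g_i(v_{-i})$, where $v_{-i}$ now includes $v_0$. Let $U$ be a ball in the relative interior of $V$. Average over $u\in U$ using a translation invariant, finitely additive extension of Lebesgue measure to all subsets of the affine hull of $V$. For small $\eta>0$ set
$$G_i(v_{-i})=\frac1{1-\eta}\operatorname*{Av}_{u\in U}\Big[g_i\big(((1-\eta)v+\eta u)_{-i}\big)-\eta u_i\Big].$$
By Jensen's inequality, the bounds on the individual errors and on their $\ell_q$ norm grow by a factor of at most $(1-\eta)^{-1}$. By translation invariance, $G_i$ is continuous on the closure of $V$.

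Thus, at an arbitrarily small cost, the predictors may be taken to be polynomials with rational coefficients. List $\omega_1,\dots,\omega_k$ lexicographically, and select the first tuple of such polynomials which obeys these bounds on the dense subclass. This selection is Borel.

We now return to the spaces studied in [16].

**Corollary 2.3** *Let $E$ be a Banach space, $\Omega=B(E)$ and $\mathcal F=B(E^*)$.*

1. *Up to absolute constants, $nR_2(\mathcal F,n)$ is the supremum of $\sum_{i\le n}a_i^2$ over all $a_i\ge0$ for which some $x_1,\dots,x_n\in B(E)$ satisfy*
$$\Big\|\sum\lambda_ix_i\Big\|\ge\sum a_i|\lambda_i|\quad\text{for all }\lambda\in\mathbb R^n.\tag{2.2}$$
2. *Suppose that $E$ is infinite dimensional and has type $p>1$, but no larger type. For $\varepsilon\le1/40$ and $\delta\le1/8$, the number of points needed for squared error $\varepsilon$ with confidence $1-\delta$ is of order*
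$$\varepsilon^{-p'/2}+\varepsilon^{-1}\ln(1/\delta),$$
*with constants depending only on $p$ and $T_p(E)$.*

**Proof:** All members of $\mathcal F$ vanish at $0$. The class is convex and symmetric, so the box in (1.1) may be centered at the origin. By the Hahn–Banach theorem, (1.1) is then equivalent to (2.2). This gives the first assertion.

Averaging (2.2) over changes of sign gives $\sum a_i|\lambda_i|\le T_p(E)\|\lambda\|_p$, that is, $\|a\|_{p'}\le T_p(E)$. Hence
$$B_2(\mathcal F,n)\le T_p(E)^2n^{1-2/p'}.$$
By the Maurey–Pisier theorem [15], $E$ contains almost isometric copies of $\ell_p^n$ for every $n$. Their unit vectors show that $B_2(\mathcal F,n)\ge n^{1-2/p'}$. Since $B_2(\mathcal F,1)=1$, Theorem 2.2 gives the second assertion. ■

The upper bound applies to the unit ball of any function space $X$ whose evaluation functionals have norm at most $1$: take $E=X^*$. Reflexivity is not needed. For Hilbert spaces and 2-uniformly convex function spaces, the rate $1/n$ in expectation was already available from online algorithms [21].

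Type 2 is not necessary for the rate $1/n$. By (2.2), it suffices that
$$\min_{\pm}\Big\|\sum\pm x_i\Big\|\le C\Big(\sum\|x_i\|^2\Big)^{1/2}$$
for all finite families in $E$. Talagrand [22] constructed a space which has this property and fails to have type 2.

The procedure in [16] is linear in the observed values. The next theorem shows that, for the unit ball of any Hilbert space with a bounded reproducing kernel, linearity costs at most an absolute constant. Note that the hypothesis concerns $X$ itself rather than $X^*$.

**Theorem 2.4** *Let $X$ be a Banach space of functions on $\Omega$ with uniformly bounded evaluation functionals. If $X$ has type 2, then some procedure which is linear in the observed values satisfies*
$$\sup_{\mu,\ f\in B(X)}\mathbb E\|g-f\|^2_{L_2(\mu)}\le C\,T_2(X)^2R_2(B(X),n),$$
*where $C$ is an absolute constant.*

**Proof:** Put $T=T_2(X)$ and $b=2^{46}B_2(B(X),n)$. Fix $\omega_0,\dots,\omega_k$ with $k\le n$, and let $V\subset\mathbb R^{k+1}$ be the restriction of $B(X)$ to these points. Its gauge is a quotient norm of $X$, so its type 2 constant is at most $T$.

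By the proof of Theorem 2.2, it suffices to find linear predictors of $v_1,\dots,v_k$ whose total squared error on $V$ is $O(T^2b)$. This error is convex in the coefficients and linear in the matrix $vv^{\top}$. By the minimax theorem, it is enough to bound the least mean error under a finitely supported distribution on the closure of $V$.

That quantity depends only on second moments. So we may replace the distribution by a centered Gaussian vector $Y$ with the same second moments. The least error is then $\sum_{i\ge1}s_i^2$, where $s_i^2=\operatorname{Var}(Y_i\mid Y_{-i})$.

By type 2, $\mathbb E\|Y\|\le T$. Thus $Y$ lies outside $K=24T\,V$ with probability at most $1/24$. The variable $Y_i-Y_i'$ is Gaussian with second moment $2s_i^2$ and fourth moment $12s_i^4$. By the Cauchy–Schwarz inequality, the event that $Y$ or its resampled copy lies outside $K$ contributes at most $s_i^2$ to this second moment. Hence, for any Borel predictors $g_i$,
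$$s_i^2\le4\,\mathbb E\big[|Y_i-g_i(Y_{-i})|^2\,1_{\{Y\in K\}}\big].$$
Apply Theorem 1.2 to the sections $v_0=c$ of $K$, and smooth the predictors as in Remark 1. Summing over $i$ gives $\sum s_i^2\le4(24T)^2b$. ■

## 3 Concluding Remarks

We finish by asking whether the usual parameters could replace $B_2$.

The fat shattering dimension cannot. Consider two classes on $\{0,1,2,\dots\}$, both vanishing at $0$: the unit ball of $\ell_2$, and the class $\{f:|f(i)|\le i^{-1/2}\text{ for }i\ge1\}$. Each shatters some $k$ points with a common margin $a$ exactly when $a\le k^{-1/2}$. Yet by Theorem 2.2, their optimal squared errors are of order $1/n$ and $(\ln n)/n$ respectively.

Rademacher averages do better. Under a type assumption they give the right rate in expectation, with an explicit procedure whose output lies in the class. The argument adapts ideas from Boolean learning [2], [13]; for aggregation of interpolating functions in regression, see also [12].

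Let $X$ be a function space with evaluation functionals of norm at most $1$, and let $T=T_p(X^*)$. For each $S\subset[n]$, let $g_S\in B(X)$ interpolate the observations indexed by $S$, and depend only on them. In a Hilbert space one may use the solution of the linear system in [16]. We claim that
$$g=2^{-n}\sum_Sg_S\quad\text{satisfies}\quad\mathbb E\|g-f\|_{L_2(\mu)}^2\le128\,T^2n^{-2/p'}.\tag{3.1}$$

Fix $S,S'\subset[n]$ and condition on the observations indexed by $S\cap S'$. Put $m=|S\setminus S'|$ and $a(\omega)=\mathbb E|g_S(\omega)-f(\omega)|$. The function $g_S-f$ lies in $2B(X)$ and vanishes at $m$ independent points. If $m\ge1$, symmetrization and contraction [14] give, for every function $\lambda\ge0$,
$$\int\lambda a\,d\mu\le\frac2m\,\mathbb E\sup_{e\in2B(X)}\sum_{i\le m}\varepsilon_i\lambda(\omega_i)e(\omega_i)\le4Tm^{-1/p'}\|\lambda\|_{L_p(\mu)}.$$
Therefore $\|a\|_{L_2}\le\|a\|_{L_{p'}}\le4T\max(m,1)^{-1/p'}$, the case $m=0$ being trivial.

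The errors of $g_S$ and $g_{S'}$ are conditionally independent. So their expected inner product is at most the product of two such bounds. For random $S,S'$, the number $m$ is binomial with parameters $n$ and $1/4$, and $\mathbb E\max(m,1)^{-1}\le8/n$. The Cauchy–Schwarz and Jensen inequalities now give (3.1).

Nevertheless, Rademacher averages do not determine the optimal error.

**Proposition 3.1** *For every integer $m\ge2$ and every $\eta>0$, there are convex symmetric classes $\mathcal F\subset\mathcal Q$ on a finite set $\Omega$ with the following properties. For all weights $\lambda_\omega\ge0$,*
$$\mathbb E\sup_{f\in\mathcal F}\sum_\omega\varepsilon_\omega\lambda_\omega f(\omega)\ge(1-\eta)\,\mathbb E\sup_{f\in\mathcal Q}\sum_\omega\varepsilon_\omega\lambda_\omega f(\omega).$$
*However, for $n\ge|\Omega|$ we have $B_2(\mathcal Q,n)=m$ and $B_2(\mathcal F,n)\le5\sqrt m$.*

**Proof:** Put $\theta=m^{-1/2}$, and assume that $\eta\le\theta^2/2$. We construct disjoint sets $\Omega_1,\dots,\Omega_m$ in turn. The set $\Omega_j$ is a union of $b_j$ blocks of size $M_j$. It has one block for each sign vector $z$ on $\Omega_1\cup\dots\cup\Omega_{j-1}$, and we call $z$ the *index* of that block. Choose $M_j$ so large that a sum of at most $M_j$ independent signs exceeds $\theta^2M_j/4$ in absolute value with probability at most $\eta/(mb_j)$. Let $\Omega$ be the union of these sets and one more point, at which all our functions vanish.

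A sign vector $\varepsilon$ *erases* the block of $\Omega_j$ with index $z$ if, for some $l<j$ and some block $J$ of $\Omega_l$,
$$\Big|\sum_{\omega\in J}z_\omega\varepsilon_\omega\Big|>\theta^2M_l/4.$$
Let $u^\varepsilon$ equal $0$ on the erased blocks and $\varepsilon$ on the others. Put $\alpha_\omega=|\Omega_j|^{-1/2}$ for $\omega\in\Omega_j$, and $\alpha=0$ at the extra point. Define
$$\mathcal F=\operatorname{conv}\{\alpha u^\varepsilon\},\qquad\mathcal Q=\{f:|f|\le\alpha\}.$$
Clearly $B_2(\mathcal Q,n)=m$. A random $\varepsilon$ erases a given block with probability at most $\eta$, which proves the claim about Rademacher averages.

Suppose that a coordinate projection of $\mathcal F$ contains a box with half sides $a_\omega$. We may take the box to be centered. Let $\sigma$ be the set of its coordinates in $\bigcup\Omega_j$ with $a_\omega\ge\theta\alpha_\omega$, and let $\pi_j$ be the density of $\sigma$ in $\Omega_j$. Then
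$$\sum a_\omega^2\le1+\sum_j\pi_j.\tag{3.2}$$
Call a block *heavy* if $\sigma$ has density at least $\theta$ in it. The proportion of heavy blocks in $\Omega_j$ is at least $\pi_j-\theta$.

For $\zeta\in\{\pm1\}^\sigma$, let $\mathcal B_j$ be the set of blocks of $\Omega_j$ whose index agrees with $\zeta$ wherever both are defined. Call $j$ *good* if a proportion at least $\theta$ of $\mathcal B_j$ is heavy. For random $\zeta$, this happens with probability at least $\pi_j-2\theta$. So we may fix $\zeta$ for which the number $G$ of good $j$ satisfies
$$G\ge\sum_j\pi_j-2\theta m.\tag{3.3}$$

For good $j$, let $\Lambda_j(u)$ be the average, over the heavy blocks $J\in\mathcal B_j$, of the mean of $\zeta_\omega u_\omega$ on $J\cap\sigma$. The vector $\theta\alpha\zeta$ belongs to $P_\sigma\mathcal F$. Hence some $\varepsilon$ satisfies
$$\sum_{j\text{ good}}\Lambda_j(u^\varepsilon)\ge\theta G.$$

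Suppose that $\Lambda_l(u^\varepsilon)>\theta/2$ for a good $l$. Then some block $J$ of $\Omega_l$ satisfies $\sum_{J\cap\sigma}\zeta_\omega\varepsilon_\omega>\theta^2M_l/2$. For $j>l$, the index of a random block in $\mathcal B_j$ equals $\zeta$ on $J\cap\sigma$ and is uniformly distributed on $J\setminus\sigma$. So $\varepsilon$ erases all but a proportion $\eta$ of $\mathcal B_j$. Consequently $\Lambda_j(u^\varepsilon)\le\eta/\theta\le\theta/2$ for every good $j>l$.

Thus at most one term of the sum exceeds $\theta/2$, and that term is at most $1$. It follows that $\theta G\le\theta G/2+1$, so $G\le2\sqrt m$. By (3.2) and (3.3), $\sum a_\omega^2\le1+4\sqrt m\le5\sqrt m$. ■

We have not tried to optimize the constant in Theorem 2.2, and we make no claim that its procedure is computationally efficient. We also do not know whether, for every convex class, the optimal error can be attained by a procedure whose output belongs to the class.
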